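\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\val}{val}

\title{The exact almost sure rate in a vector minmax problem for
controlled Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player controls a finite Markov chain against an adversary and wants
the average of a vector reward to approach a compact convex set. We
determine the optimal constant in the law of the iterated logarithm
for the distance to this set, with optimal strategies for both sides,
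when the set is a polytope, when it is smooth and positively curved,
or when the game has perfect information. One formula covers the three
cases. It combines a mean--variance game with the lengths of chains in
an order defined by the target. For the worst deviation over all time
windows we determine the optimal constant for every compact convex
target.
\end{abstract}

\noindent\textbf{Key words:} controlled Markov chains, Blackwell
approachability, law of the iterated logarithm, risk-sensitive games,
two time scales

\section{Introduction}

A controller who faces several objectives and an unknown disturbance
may ask that the vector $x_n$ of average rewards converge to a given
set $D$, whatever the disturbance does. Blackwell~\cite{blackwell}
characterized the convex sets for which this is possible in a repeated
game. Shimkin and Shwartz~\cite{ss} treated controlled Markov chains
by revising the strategy at returns to a fixed state,
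Milman~\cite{milman} relaxed their recurrence assumptions, and
Kalathil, Borkar and Jain~\cite{kbj} studied Stackelberg games.
Kamal~\cite{kamal}, concerned that rare returns slow convergence down,
gave a two time scale scheme for ergodic chains. He proved that it
makes $\dist(x_n,D)$ tend to zero almost surely under a strict form of
Blackwell's condition. His theorem gives no rate. For repeated games,
Fabian and Hannan~\cite{fh} obtained the almost sure rate
$(\log^{1+\epsilon}n/n)^{1/2}$, exponential maximal inequalities
(see~\cite{perchet}) lead to the order $(\log\log n/n)^{1/2}$, and
Perchet and Mannor~\cite{pm} distinguished fast from slow rates in
expectation. Exact laws of the iterated logarithm are known for a
scalar reward in a Markov decision process under a given
policy~\cite{scm}. None of these works identifies the best constant
that can be guaranteed for a vector target.

We regard
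\[
\mathcal L:=\limsup_{n\to\infty}\sqrt{\frac{n}{2\log\log n}}\,\dist(x_n,D)
\]
as the payoff of a zero sum game. Under hypotheses weaker than
Kamal's we define two finite numbers $\sigma\le\bar\sigma$. The
adversary can always force $\mathcal L\ge\sigma$ almost surely. Our
scheme always gives $\mathcal L\le\bar\sigma$. It gives
$\mathcal L\le\sigma$, and is therefore exactly optimal, for every
game if $D$ is a polytope or a smooth positively curved body, and for
every $D$ if the game has perfect information. The number $\bar\sigma$
is also sharp: for every $D$ it is the optimal constant when deviations
are measured over all time windows. The two numbers can differ even
for a disc. For the remaining targets in games with simultaneous
moves, we only place the optimal value of $\mathcal L$ in
$[\sigma,\bar\sigma]$.

Two effects determine $\sigma$. First, the player can give up a little
mean reward to reduce variance. Second, a direction of high variance
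is of use to the adversary only while the average is close to the
supporting hyperplane in that direction, and the shape of $D$ limits
how many such directions he can try in succession. Our scheme becomes
more risk averse as its deviation grows, and it sets aside directions
in which it has built up a reserve.

Several tools are borrowed. Choosing the direction by online gradient
ascent comes from~\cite{zinkevich,abh,shimkin}, and the resulting
scalar residuals are used for sequential testing in~\cite{zhao}.
Learning a direction and a magnitude separately comes from~\cite{co}.
The risk-sensitive Shapley equation is studied in~\cite{bg,br}; we
prove the version we need because its Lipschitz dependence on a
parameter is essential here.

Section~\ref{basic} defines the constants and the scheme.
Section~\ref{tts} bounds the scalar deviation process that drives the
scheme. Section~\ref{rate} adds the geometry and the lower bound, and
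ends with the main result, Theorem~\ref{main}, and two examples.
Section~\ref{conclusion} lists what remains open.

\section{Basic setup}\label{basic}

\emph{The model.}\ \ The state space $S$ and both action sets are
finite. At time $n\ge0$ the state is $\theta_n$, and $\F_n$ is the
history of states and actions up to and including $\theta_n$. Given
$\F_n$, the player and the adversary draw actions $a_n$ and $b_n$
independently. The reward is
$\kappa_n=\kappa(\theta_n,a_n,b_n)\in\R^d$, and $\theta_{n+1}$ has law
$p(\cdot\,|\theta_n,a_n,b_n)$. Put $X_n=\sum_{i<n}\kappa_i$ and
$x_n=X_n/n$. Randomized stationary strategies of the player and of the
adversary are denoted by $\pi$ and $\tau$. The game has \emph{perfect
information} if, at each state, the reward and the transition depend
on the action of at most one side.

The target $D$ is nonempty, compact and convex. Write
\[
h(u)=\max_{y\in D}\ip uy,\qquad \ell(u,y)=h(u)-\ip uy,\qquad
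J_n(u)=nh(u)-\ip u{X_n}.
\]
We call $J_n(u)$ the \emph{reserve} in direction $u$. It is convex and
positively homogeneous in $u$. Let $B\ge1$ bound the Euclidean norms
of the rewards and of the points of $D$. The letter $C$ denotes
constants that depend only on the model and on $D$.

\emph{Main goal.}\ \ By convex duality,
\begin{equation}\label{dual}
\dist(X_m-X_l,(m-l)D)=\max_{|u|\le1}\,[J_l(u)-J_m(u)],\qquad l\le m.
\end{equation}
Let $R_n=n\dist(x_n,D)$, which is the case $l=0$, $m=n$. Let
$\bar R_n\ge R_n$ be the maximum of~\eqref{dual} over
$0\le l\le m\le n$. We seek the best almost sure guarantees for
\[
\mathcal L=\limsup_n\frac{R_n}{\sqrt{2n\log\log n}},\qquad
\bar{\mathcal L}=\limsup_n\frac{\bar R_n}{\sqrt{2n\log\log n}}.
\]

\emph{Assumptions.}\ \ The following two conditions are in force
throughout.

\begin{assumption}\label{A1}
Under each pair of pure stationary strategies the chain has a single
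recurrent class.
\end{assumption}

\begin{assumption}\label{A2}
For each unit vector $u$ there is $\pi$ with
$\max_\tau\ip u{\bar\kappa(\pi,\tau)}\le h(u)$, where
$\bar\kappa(\pi,\tau)$ is the long run average reward.
\end{assumption}

Assumption~\ref{A1} allows transient states and periodicity. It extends
to randomized pairs, since a set closed under such a pair is closed
under a pure pair. Assumption~\ref{A2} is Blackwell's condition without
strictness. We check after Lemma~\ref{expand} that it is necessary.

\emph{The function $v$.}\ \ Fix a state $\theta^*$ and a pair
$(\pi,\tau)$. By Assumption~\ref{A1} the Poisson equations
\begin{equation}\label{poisson}
\E[\kappa_0+g(\theta_1)\,|\,\theta_0]=\bar\kappa+g(\theta_0),\qquad
\E[\xi\xi^{\top}+G(\theta_1)\,|\,\theta_0]=\Sigma+G(\theta_0),
\end{equation}
where $\xi=\kappa_0-\bar\kappa+g(\theta_1)-g(\theta_0)$, have unique
solutions with $g(\theta^*)=0$ and $G(\theta^*)=0$. The matrix $\Sigma$
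is the asymptotic covariance of $X_n/\sqrt n$. By Cramer's rule,
$\bar\kappa,g,\Sigma,G$ are continuous rational functions of
$(\pi,\tau)$, and hence bounded. For $z\ne0$ define
\[
\mu(z,\pi,\tau)=\ip z{\bar\kappa}+\tfrac12\ip z{\Sigma z},\qquad
v(z)=\frac2{|z|^2}\Big(\min_\pi\max_\tau\mu(z,\pi,\tau)-h(z)\Big).
\]
This is the effective variance in direction $z/|z|$ at risk aversion
$|z|$. The function $v$ is continuous, and $v\le C$ by
Assumption~\ref{A2}. Put $v^*=\max\{0,\limsup_{z\to0}v(z)\}$.

\emph{The constants $\sigma$ and $\bar\sigma$.}\ \ To each $z\ne0$
attach the affine function
\[
\phi_z(y)=|z|^2+\ell(z,y),\qquad y\in D.
\]
A sequence $w_1,\dots,w_m$ is a \emph{chain} if
$\phi_{w_{i+1}}\le\frac14\phi_{w_i}$ on $D$ for all $i<m$. Since
$\min_D\phi_z=|z|^2$, a chain satisfies $|w_{i+1}|\le\frac12|w_i|$.
Let $N(c,K)$ be the largest length of a chain in
\[
\{z:\ 2^{-K}\le|z|\le1,\ v(z)\ge c\}.
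\]
Let $\bar N(c,K)$ be the largest length of a sequence in this set that
is only required to satisfy $|w_{i+1}|\le\frac12|w_i|$. Set
\begin{equation}\label{sigma}
\gamma(c)=\limsup_{K\to\infty}\frac{\log(1+N(c,K))}{\log K},\qquad
\sigma^2=\sup_{c>0}c\,\gamma(c),
\end{equation}
and define $\bar\gamma$ and $\bar\sigma$ in the same way from $\bar N$.
We have $N\le\bar N\le K+1$, and $\bar N(c,\cdot)$ is bounded for
$c>v^*$. Therefore $\sigma^2\le\bar\sigma^2\le v^*<\infty$.

\emph{Round targets.}\ \ Call $D$ \emph{round} if, for some constant
$C$, all unit vectors $u,u'$ and all $y,y'\in D$,
\begin{equation}\label{round}
\ell(u',y')\le C\,[\ell(u,y')+\ell(u,y)+\ell(u',y)].
\end{equation}
This is an engulfing property of caps, of the kind used in~\cite{bnw}.

Every convex body with $C^2$ boundary of positive curvature is round.
Indeed, by Blaschke's rolling theorem, at each boundary point $\bar y$
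there is a tangent ball inside $D$ and a tangent ball containing $D$,
with radii independent of $\bar y$. Thus $\ell(u,\bar y)$ is comparable
to $|u-\nu|^2$, where $\nu$ is the outer normal at $\bar y$. If
$\bar y$ is a boundary point nearest to $y\in D$, at distance $t$, then
$\ell(u,y)\ge t$ and $|\ell(u,y)-\ell(u,\bar y)|\le t$. So $\ell(u,y)$
is comparable to $t+|u-\nu|^2$, and~\eqref{round} follows from the
triangle inequality.

\emph{The strategies $\pi_z$ and $\tau_z$.}\ \ For $\psi\in\R^S$ let
$\spn\psi=\max\psi-\min\psi$ and
\[
(T_z\psi)(\theta)=\log\val\Big[\sum_{\theta'}p(\theta'|\theta,a,b)\,
e^{\ip z{\kappa(\theta,a,b)}+\psi(\theta')}\Big]_{a,b},
\]
where $\val$ is the value of the matrix game in which $a$ minimizes.
The map $T_z$ is monotone and commutes with the addition of constants.
Also $T_00=0$ and $\|T_z\psi-T_{z'}\psi\|_\infty\le B|z-z'|$.

\begin{lemma}\label{rigid}
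There is $C_0\ge1$ such that, if $|z|\le1$ and
$\spn\psi,\spn\psi'\le1$, then
\[
\spn(\psi-\psi')\le C_0\spn\big((T_z\psi-\psi)-(T_z\psi'-\psi')\big).
\]
\end{lemma}

\begin{proof}
Let $f=\psi-\psi'$, $M=\max f$, and let $\epsilon$ be the span on the
right. The function $T_z\psi-T_z\psi'-f$ is nonpositive where $f$ is
largest and nonnegative where $f$ is smallest. Its absolute value is
therefore at most $\epsilon$.

Fix $\theta$. Take a mixed action optimal for the minimizer in the game
for $\psi'$, and one optimal for the maximizer in the game for $\psi$.
Evaluating both games at this pair gives
\[
f(\theta)-\epsilon\le\log\sum_{\theta'}q(\theta')e^{f(\theta')}
\le M-\tfrac13\sum_{\theta'}q(\theta')(M-f(\theta')).
\]
Here $q$ is the law of the next state after tilting by
$e^{\ip z\kappa+\psi'}$, and we used $\log x\le x-1$ and
$1-e^{-x}\ge x/3$ on $[0,2]$. Let $a_\theta,b_\theta$ be most likely
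actions of the pair. Whenever $p(\theta'|\theta,a_\theta,b_\theta)>0$
we have $q(\theta')\ge1/C$, and so
$M-f(\theta')\le C(M-f(\theta)+\epsilon)$.

Start at a maximizer of $f$ and iterate at most $|S|$ times. We obtain
a nonempty set, closed under a pure pair, on which $M-f\le C\epsilon$.
Exchanging $\psi$ and $\psi'$ gives such a set on which
$f-\min f\le C\epsilon$. If the two sets were disjoint, a single pure
pair would keep both closed, contrary to Assumption~\ref{A1}.
\end{proof}

\begin{proposition}\label{shapley}
There is $\bar r\in(0,1]$ such that for $|z|\le\bar r$ the equation
$T_z\psi_z=\psi_z+\Lambda(z)$ has a solution with $\Lambda(z)\in\R$,
$\psi_0=0$, and
\[
|\Lambda(z)|\le B|z|,\qquad\|\psi_z\|_\infty\le\tfrac12,\qquad
\|\psi_z-\psi_{z'}\|_\infty\le C|z-z'|.
\]
\end{proposition}

\begin{proof}
Let $\bar r=1/(8C_0B)$, and take $\alpha<1$ with
$C_0(\alpha^{-1}-1)\le\frac12$. The contraction $\alpha T_z$ has a
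fixed point $\psi$, which is continuous in $z$ and vanishes at $z=0$.
It satisfies $T_z\psi-\psi=(\alpha^{-1}-1)\psi$. If $\spn\psi\le1$,
Lemma~\ref{rigid} with $\psi'=0$ gives
$\spn\psi\le4C_0B|z|\le\frac12$. By continuity, $\spn\psi\le\frac12$ on
the whole ball $|z|\le\bar r$.

Let $\psi_z$ be a limit point of $\psi-\psi(\theta^*)$ as $\alpha\to1$.
Then $T_z\psi_z-\psi_z$ is a constant $\Lambda(z)$. Evaluating it at
the extrema of $\psi_z$ gives $|\Lambda(z)|\le B|z|$. Finally
$\spn(T_z\psi_{z'}-\psi_{z'})\le2B|z-z'|$, so Lemma~\ref{rigid} gives
the Lipschitz bound.
\end{proof}

Let $\pi_z$ and $\tau_z$ play optimally, state by state, in the matrix
games defining $T_z\psi_z$. Under perfect information we take them
pure. Put
\[
\eta_n(z)=\ip z{\kappa_n}-\Lambda(z)+\psi_z(\theta_{n+1})-\psi_z(\theta_n).
\]
For $\F_n$-measurable $z$, whatever the other side does,
\begin{align}
\E[e^{\eta_n(z)}|\F_n]&\le1\quad\text{if the player uses $\pi_z$ at time $n$},
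\label{super}\\
\E[e^{\eta_n(z)}|\F_n]&\ge1\quad\text{if the adversary uses $\tau_z$ at time $n$}.
\label{sub}
\end{align}
In the second case, Proposition~\ref{shapley} and Taylor's formula give
\begin{equation}\label{drift}
|\eta_n(z)|\le C|z|,\qquad\E[\eta_n(z)|\F_n]\ge-C|z|^2.
\end{equation}

\begin{lemma}\label{expand}
For $0<|z|\le\bar r$,
\[
\max_\tau\mu(z,\pi_z,\tau)-C|z|^3\le\Lambda(z)\le
\min_\pi\mu(z,\pi,\tau_z)+C|z|^3.
\]
Consequently $|\Lambda(z)-h(z)-\frac12v(z)|z|^2|\le C|z|^3$.
\end{lemma}

\begin{proof}
Fix $(\pi,\tau)$. Let $\chi=\ip zg+\frac12\ip z{Gz}$ and
\[
\tilde\eta=\ip z{\kappa_0}-\mu+\chi(\theta_1)-\chi(\theta_0)
=\ip z\xi+\tfrac12\ip z{(G(\theta_1)-G(\theta_0)-\Sigma)z}.
\]
By~\eqref{poisson}, the terms of orders one and two in
$\E[e^{\tilde\eta}|\theta_0]$ vanish. Its logarithm is therefore
$O(|z|^3)$, uniformly in $(\pi,\tau)$. Moreover
\[
\eta_0(z)-\tilde\eta=\mu-\Lambda(z)+(\psi_z-\chi)(\theta_1)
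-(\psi_z-\chi)(\theta_0).
\]
For $\pi=\pi_z$, start at a minimizer of $\psi_z-\chi$ and
use~\eqref{super}. For $\tau=\tau_z$, start at a maximizer and
use~\eqref{sub}. The last claim follows because $\min_\pi\max_\tau\mu$
lies between $\min_\pi\mu(z,\pi,\tau_z)$ and
$\max_\tau\mu(z,\pi_z,\tau)$.
\end{proof}

The last three results do not use Assumption~\ref{A2}. If that
assumption fails at $u$, then $\Lambda(tu)-h(tu)\ge\epsilon t$ for some
$\epsilon>0$ and all small $t>0$. By~\eqref{drift} and the martingale
strong law, $\tau_{tu}$ then forces
$\liminf\ip u{x_n}\ge h(u)+\epsilon-Ct$. So Assumption~\ref{A2} is
necessary for convergence to $D$, and our hypotheses hold whenever the
theorem of~\cite{kamal} applies.

By Lemma~\ref{expand} and the bound $v\le C$, we may fix $A>0$ with
\begin{equation}\label{A}
\Lambda(z)-h(z)\le\tfrac14A|z|^2,\qquad|z|\le\bar r.
\end{equation}

\emph{The sets $E_k$ and the levels $V_k$.}\ \ For $k\ge16$, epoch $k$
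is the set of times $I_k=[4^k,4^{k+1})$. Define
\[
k^-=k-\lceil2\log_2k\rceil,\quad H_k=k^22^k,\quad
\delta_k=(\log k)^{-1/3},\quad\rho_k=k2^{-k-1}.
\]
Note that $k^-$ is nondecreasing in $k$. The directions in use during
epoch $k$ are those that have not shown a large reserve:
\[
E_k=\{u:\ |u|\le1,\ J_m(u)\le H_k\text{ for all }m\le4^{k^-}\}.
\]
This set is compact and convex and contains $0$. Put
\[
Z_k=\{z:\ 2^{-k}\le|z|\le k2^{-k},\ z/|z|\in kE_k\},\qquad
V_k=\max\big(\{0\}\cup v(Z_k)\big),
\]
\[
q_k(r)=\tfrac12(V_k+4\delta_k)r^2+A\big((r-\rho_k)^+\big)^2.
\]
All these objects are known at time $4^{k^-}$.

\emph{Choice of strategy.}\ \ Play is arbitrary before $n_0=4^{16}$.
From then on the player keeps a direction $u_n$, a scalar deviation
$Q_n$ and a convex function $\Gamma_n$, starting from $Q_{n_0}=0$ and
$\Gamma_{n_0}=0$. He sets $u_n=0$ at the start of every epoch. At time
$n\in I_k$ he finds the least maximizer $r_n$ in
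\[
\Phi_n=\max_{0\le r\le\bar r}\,[rQ_n-\Gamma_n(r)]
\]
and plays $\pi_{z_n}$, where $z_n=r_nu_n$. With
$\zeta_n=\ip{u_n}{\kappa_n}-h(u_n)$, he then sets
\[
Q_{n+1}=(Q_n+\zeta_n)^+,\qquad\Gamma_{n+1}=\Gamma_n+q_k.
\]
If $n+1\in I_k$, he picks $y_n\in D$ with $\ip{u_n}{y_n}=h(u_n)$ and
takes for $u_{n+1}$ the projection of $u_n+2^{-k}(\kappa_n-y_n)$ onto
$E_k$.

We call this \emph{the scheme}. The \emph{window scheme} is the same,
except that every $E_k$ is the closed unit ball.

\section{A two time scale estimate}\label{tts}

The parameter $z_n$ moves much more slowly than the chain, so the
terms $\psi_{z_n}$ nearly telescope. We turn this into a bound on
$Q_n$. Everything in this section holds for both schemes, against any
strategy of the adversary.

\begin{lemma}\label{regret}
Let $n_0\le l\le m$. If $u\in E_k$ for every epoch $k$ that meets
$[l,m)$, then $J_l(u)-J_m(u)\le Q_m+C\sqrt m$.
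\end{lemma}

\begin{proof}
For $n\in I_k$ let $u'_{n+1}$ be the projection of
$u_n+2^{-k}(\kappa_n-y_n)$ onto $E_k$. Projection does not increase the
distance to $u$, so
\begin{align*}
J_n(u)-J_{n+1}(u)-\zeta_n&\le\ip{u-u_n}{\kappa_n-y_n}\\
&\le2^{k-1}\big(|u-u_n|^2-|u-u'_{n+1}|^2\big)+2B^22^{-k}.
\end{align*}
The sum over $I_k\cap[l,m)$ is at most $(2+6B^2)2^k$. Add over the
epochs and use $\sum_{l\le n<m}\zeta_n\le Q_m$.
\end{proof}

\begin{lemma}\label{budget}
For large $k$, all $u\in E_k$ and all $r\in[0,\bar r]$,
\[
\Lambda(ru)-h(ru)\le q_k(r)-\delta_kr^2+C4^{-k}.
\]
\end{lemma}

\begin{proof}
By~\eqref{A}, the left side is at most $A(r-\rho_k)^2$ if
$r\ge2\rho_k$, at most $\delta_kr^2$ if $|u|\le1/k$, and at most
$C4^{-k}$ if $|ru|\le2^{-k}$. In the remaining case $ru\in Z_k$, and
Lemma~\ref{expand} gives the bound $\frac12V_kr^2+Ck^38^{-k}$.
\end{proof}

Let $W_n=\Phi_n+\psi_{z_n}(\theta_n)$ and $Y_k=\exp W_{4^k}$. Let
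$\beta_n$ be the sum, over the times in $[n_0,n)$, of the coefficients
$V_j+4\delta_j$ of their epochs. Then $\Gamma_n(r)-\frac12\beta_nr^2$
is convex. For $n\in I_k$ with $k>16$, it vanishes on $[0,\rho_k]$ and
we have $\beta_n\ge\delta_k4^k$.

\begin{lemma}\label{epoch}
There is a deterministic increasing sequence $\omega_k=k^{o(1)}$ such
that, for large $k$ and every real $y$,
\[
\E[Y_{k+1}|\F_{4^k}]\le\tfrac12Y_k+\omega_k,\qquad
\Prob\Big[\max_{n\in I_k}W_n\ge y\,\Big|\,\F_{4^k}\Big]
\le(Y_k+\omega_k)e^{-y}.
\]
\end{lemma}

\begin{proof}
Let $n\in I_k$ and $f(r)=r\zeta_n-q_k(r)$. This function is
$C$-Lipschitz on $[0,\bar r]$. The maximum of
$rQ_n-\Gamma_n(r)+f(r)$ equals $\Phi_{n+1}$ and is attained at
$r_{n+1}$. This remains true when $Q_n+\zeta_n<0$, since the maximum
is then $0$, attained at $0$. By strong concavity,
\[
\Phi_n+f(r_n)\le\Phi_{n+1}\le\Phi_n+f(r_n)
-\tfrac12\beta_n(r_{n+1}-r_n)^2+C|r_{n+1}-r_n|.
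\]
Hence $|r_{n+1}-r_n|\le C/\beta_n$ and
$\Phi_{n+1}\le\Phi_n+f(r_n)+C/\beta_n$. Since
$r_n\zeta_n=\ip{z_n}{\kappa_n}-h(z_n)$, Lemma~\ref{budget} yields
\[
W_{n+1}\le W_n+\eta_n(z_n)-\delta_kr_n^2+C4^{-k}/\delta_k
+\|\psi_{z_{n+1}}-\psi_{z_n}\|_\infty.
\]
If $n+1\in I_k$, the last term is at most
\[
C/\beta_n+Cr_n2^{-k}\le\tfrac12\delta_kr_n^2+C4^{-k}/\delta_k,
\]
and we put $W'_{n+1}=W_{n+1}$. If $n+1=4^{k+1}$, it is at most $1$, and
we put $W'_{n+1}=W_{n+1}-1$. By~\eqref{super} there is $C_1\ge1$ with
\[
\E[e^{W'_{n+1}}|\F_n]\le
\exp\big(W_n-\tfrac12\delta_kr_n^2+C_14^{-k}/\delta_k\big).
\]

If $r_n^2\ge4C_14^{-k}/\delta_k^2$, the right side is at most
$\exp(W_n-4^{-k})$. Otherwise $r_n<\bar r$, so
$Q_n\le\Gamma_n'(r_n)\le Cnr_n$ and $\Phi_n\le r_nQ_n\le C/\delta_k^2$.
In both cases, for a suitable constant $C_2$,
\[
\E[e^{W'_{n+1}}|\F_n]\le e^{-4^{-k}}e^{W_n}+4^{-k}e^{C_2/\delta_k^2}.
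\]
Take $\omega_k=9e^{C_2/\delta_k^2}$. Iterating over the $3\cdot4^k$
steps of the epoch gives the first claim. The second is the maximal
inequality for the nonnegative supermartingale
$e^{W_n}+(4^{k+1}-n)4^{-k}e^{C_2/\delta_k^2}$, $n\in I_k$.
\end{proof}

The levels $V_k$ depend on the play. To measure how often they are
high, put
\[
N^\circ(c,K)=\#\{k\le K:V_k\ge c\},\qquad
\gamma^\circ(c)=\limsup_K\frac{\log(1+N^\circ(c,K))}{\log K}.
\]
The lag between $k^-$ and $k$ prevents the adversary from selecting the
epochs of high level after he has seen a large fluctuation.

\begin{proposition}\label{Qbound}
Almost surely,
\[
\limsup_n\frac{Q_n^2}{2n\log\log n}\le\sup_{c>0}c\,\gamma^\circ(c)\le C.
\]
\end{proposition}

\begin{proof}
Lemma~\ref{epoch} gives $\E Y_k\le C\omega_k$ and, for large $k$,
$\E[Y_k|\F_{4^{k^-}}]\le k^{-2}Y_{k^-}+2\omega_k$. Therefore
\begin{equation}\label{tail}
\Prob\Big[\max_{I_k}\Phi_n\ge y\,\Big|\,\F_{4^{k^-}}\Big]
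\le C(k^{-2}Y_{k^-}+\omega_k)e^{-y}.
\end{equation}
Let $\hat V_k$ be the largest $V_j$ over epochs $j\in[k^-,k]$. Fix
$c\ge0$ and $\epsilon>0$, and let $\nu_k$ be the number of epochs
$j\le k$ with $\hat V_j\ge c$. Both $\hat V_k$ and $\nu_k$ are
$\F_{4^{k^-}}$-measurable. By~\eqref{tail}, the probabilities of the
events
\[
\Big\{\hat V_k\ge c,\ \max_{I_k}\Phi_n\ge\log\nu_k+\epsilon\log k\Big\},
\]
summed over large $k$, total at most
\[
C\sum_kk^{-2}\omega_k+
C\,\E\sum_{k:\hat V_k\ge c}\frac{\omega_kk^{-\epsilon}}{\nu_k}.
\]
This is finite: in the second sum the $\nu_k$ are distinct positive
integers, and $\omega_kk^{-\epsilon}\le\nu_k^{-\epsilon/2}$ for large
$k$. Also $\nu_k\le C(\log k)N^\circ(c,k)$. By the Borel--Cantelli
lemma, almost surely, for all large $k$ with $\hat V_k\ge c$,
\[
\max_{I_k}\Phi_n\le\Phi^*:=(\gamma^\circ(c)+2\epsilon)\log k.
\]

Apply this with $c$ the largest multiple of $\epsilon$ not exceeding
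$\hat V_k$. Only finitely many values of $c$ occur. Times before
$4^{k^-}$ contribute $o(n)$ to $\beta_n$ for $n\in I_k$, so
$\beta_n\le\beta^*:=(c+2\epsilon)n$ for large $k$. The number
$r=(2\Phi^*/\beta^*)^{1/2}$ is eventually less than
$\min(\rho_k,\bar r)$. Hence
\[
Q_n\le\frac{\Phi_n+\Gamma_n(r)}r\le\frac{\Phi^*}r+\frac{\beta^*r}2
=\sqrt{2\Phi^*\beta^*}.
\]
Since $\log k\sim\log\log n$, the result follows on letting
$\epsilon\to0$ along a sequence.
\end{proof}

\section{Almost sure rate of convergence}\label{rate}

We first show that the directions set aside by the scheme do no harm.

\begin{lemma}\label{reserve}
Under the scheme, $R_n\le Q_n+O(\sqrt n)$ almost surely.
\end{lemma}

\begin{proof}
With $C$ as in Lemma~\ref{regret}, let
\[
\epsilon_k=H_k^{-1}\max_{4^k\le m\le4^{k+1}}(Q_m+C\sqrt m).
\]
By Proposition~\ref{Qbound}, $\epsilon_k=O(k^{-2}\sqrt{\log k})$.
Choose $k_1\ge16$, depending on the path, with
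$\sum_{k\ge k_1}\epsilon_k\le1$, and put $n_1=4^{k_1}$.

Fix $n>n_1$ and $|u|\le1$, and let $M=\max_{m\le n}J_m(u)\ge0$. There
is $l\in[n_1,n]$ with $J_l(u)\ge M-2Bn_1$. Consider the epochs that
meet $[l,n)$. If $H_k<M$, then $(H_k/M)u\in E_k$, and by
Lemma~\ref{regret} the reserve $J(u)$ falls by at most $M\epsilon_k$
over $I_k\cap[l,n)$. These losses total at most $M$. The epochs with
$H_k\ge M$ form a final stretch in which $u\in E_k$, so the loss there
is at most $Q_n+C\sqrt n$. Thus $-J_n(u)\le Q_n+C\sqrt n+2Bn_1$, and
\eqref{dual} completes the proof.
\end{proof}

\begin{lemma}\label{count}
Under either scheme, $\gamma^\circ(c)\le\bar\gamma(c)$ for all $c>0$.
If $D$ is round, then under the scheme, almost surely,
$\gamma^\circ(c)\le\gamma(c)$ for all $c>0$.
\end{lemma}

\begin{proof}
Let $P=\{k\le K:V_k\ge c\}$. For $k\in P$ pick $w_k\in Z_k$ with
$v(w_k)\ge c$. Keeping every $(\lceil\log_2K\rceil+1)$-th of these
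vectors gives a sequence counted by $\bar N(c,K)$. This proves the
first claim.

For the second, fix a path on which $R_m=O(\sqrt{m\log m})$. This holds
almost surely by Proposition~\ref{Qbound} and Lemma~\ref{reserve}.
Constants $C'$ may depend on the path. Write $e_k=w_k/|w_k|$. Let
$k\le j$ be in $P$, let $m=4^{k^-}\ge4^{k-1}k^{-4}$, and let $y$ be the
point of $D$ nearest to $x_m$. Since $e_j\in jE_j$ and $m\le4^{j^-}$,
\[
\ell(e_j,y)\le\frac{J_m(e_j)+R_m}m\le\frac{jH_j+R_m}m\le C'K^72^{j-2k}.
\]
The same bound holds for $\ell(e_k,y)$. So by~\eqref{round},
\[
\ell(e_j,\cdot)\le C'\big[\ell(e_k,\cdot)+K^72^{j-2k}\big]
\quad\text{on }D.
\]
Apply this twice to $i<k<j$ in $P$, and use $|w_j|\le K2^{-j}$ and
$\phi_{w_i}\ge4^{-i}+2^{-i}\ell(e_i,\cdot)$. We obtain
\begin{align*}
\phi_{w_j}&\le K^24^{-j}+C'K2^{-j}
\big[\ell(e_i,\cdot)+K^7(2^{k-2i}+2^{j-2k})\big]\\
&\le C'K^8(2^{k-j}+2^{i-k})\,\phi_{w_i}.
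\end{align*}
For large $K$ the factor is at most $\frac14$ once $j-k$ and $k-i$ are
both at least $9\log_2K$. Keeping every $2\lceil9\log_2K\rceil$-th
element of $P$ therefore gives a chain, and
$N^\circ(c,K)\le C(\log K)(1+N(c,K))$.
\end{proof}

In the other two cases, long chains exist at every level below $v^*$.

\begin{lemma}\label{poly}
If $D$ is a polytope, then $\sigma^2=\bar\sigma^2=v^*$.
\end{lemma}

\begin{proof}
We use two standard facts~\cite{bcr}. A point in the closure of a
semialgebraic set is the limit of a semialgebraic curve in that set. A
positive semialgebraic function of $t$ that tends to $0$ as
$t\downarrow0$ is asymptotic to $at^\alpha$ for some $a,\alpha>0$.

Let $0<c<v^*$. By the Tarski--Seidenberg theorem $v$ is semialgebraic,
so there is a semialgebraic curve $z(t)\to0$ with $z(t)\ne0$ and
$v(z(t))\ge c$. Apply the second fact to $|z(t)|$, and to
$\phi_{z(t)}(y)$ for each vertex $y$ of $D$. An inequality between
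affine functions holds on $D$ if it holds at the vertices. Hence for
small $\lambda>0$ the vectors $z(\lambda^i)$, $i\ge i_0$, form a chain,
and $\log(1/|z(\lambda^i)|)=O(i)$. Thus $\gamma(c)=1$.
\end{proof}

\begin{lemma}\label{perfect}
If the game has perfect information, then $\sigma^2=\bar\sigma^2=v^*$.
\end{lemma}

\begin{proof}
Let $0<c<c'<v^*$. Choose $w_k\to0$ with $v(w_k)\to v^*$ and
$w_k/|w_k|\to u$. There are finitely many pure strategies, so we may
assume $\tau_{w_k}=\tau$ for all $k$. Write
$\Sigma_\pi=\Sigma(\pi,\tau)$ and
$f_\pi(z)=\ip z{\bar\kappa(\pi,\tau)}-h(z)$. The function $f_\pi$ is
positively homogeneous and superadditive. By Lemma~\ref{expand}, for
all large $k$,
\[
2f_\pi(w_k/|w_k|^2)+\ip u{\Sigma_\pi u}\ge c'\quad\text{for every }\pi.
\]
Multiplying by $|w_k|$ and letting $k\to\infty$ gives $f_\pi(u)\ge0$.

Fix one large $k$, and put $w=w_k/|w_k|^2$ and $z(t)=tu+t^2w$. Then
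$f_\pi(z(t))\ge t^2f_\pi(w)$ for every $\pi$, so
$v(z(t))\ge c'-O(t)\ge c$ for small $t$. Moreover
$\phi_{z(t)}=t\,\ell(u,\cdot)+O(t^2)$ and $\phi_{z(t)}\ge t^2/2$ on
$D$. So $\phi_{z(t)}$ is comparable to $t\,\ell(u,\cdot)+t^2$,
uniformly on $D$. For small $\lambda$ the vectors $z(\lambda^i)$ form a
chain, and $\gamma(c)=1$.
\end{proof}

We turn to the adversary. He tries the directions of a chain one after
another. The chain condition ensures that a failed attempt leaves the
player almost no reserve in the next direction.

\begin{lemma}\label{lower}
Let $0<c'<c$, $0<\alpha<\gamma(c)$, $\epsilon>0$ and $m_0\ge3$. There
is a deterministic schedule of stationary strategies for the adversary,
on a finite period starting at $m_0$, with the following property. For
any history up to $m_0$ and any strategy of the player, with
conditional probability at least $1-\epsilon$,
\[
R_n\ge\sqrt{2c'\alpha\,n\log\log n}\quad\text{for some $n$ in the period.}
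\]
The same holds with $\bar\gamma$ and $\bar R_n$ in place of $\gamma$
and $R_n$.
\end{lemma}

\begin{proof}
Fix $\alpha'\in(\alpha,\gamma(c))$ and take a large $K$ with
$N(c,K)\ge K^{\alpha'}$. Keep every $\lceil3\log_2K\rceil$-th term of a
longest chain. We obtain $w_1,\dots,w_N$, with norms $s_i\ge2^{-K}$,
such that
\[
\frac{K^{\alpha'}}{4\log_2K}\le N\le K,\quad s_1\le2K^{-3},\quad
s_{i+1}\le K^{-3}s_i,\quad\phi_{w_{i+1}}\le K^{-6}\phi_{w_i}.
\]
By Lemma~\ref{expand}, $\Lambda(w_i)\ge h(w_i)+\frac12c's_i^2$. Put
$m_i=\lceil K^2s_i^{-2}\rceil$ for $i\ge1$, and let the adversary use
$\tau_{w_i}$ on $[m_{i-1},m_i)$. For large $K$ we have
$m_{i-1}s_i^2\le1$, $J_{m_0}(w_1)\le1$ and
$\log\log m_N\le L:=1+\log K$. Define
\[
T=\inf\{n\ge m_0:R_n\ge\sqrt{2c'\alpha nL}\},\qquad
\mathcal G_i=\{T>m_{i-1},\ J_{m_{i-1}}(w_i)\le1\}.
\]

\emph{An attempt succeeds with probability at least of order
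$K^{-\alpha}$.} By~\eqref{sub},
\[
M_n=\exp\big(-J_n(w_i)-\tfrac12c's_i^2n+\psi_{w_i}(\theta_n)\big),
\qquad m_{i-1}\le n\le m_i,
\]
is a submartingale. On $\mathcal G_i$ its initial value is at least
$e^{-2-c'}$. The increments of $R_n$ are at most $2B$. So for $n\le T$,
with $x=s_i\sqrt{c'n}$,
\[
\log M_n\le x\sqrt{2\alpha L}-\tfrac12x^2+2\le\alpha L+2.
\]
At $n=m_i$ we have $x\ge K\sqrt{c'}$, and the middle expression tends
to $-\infty$ as $K\to\infty$. Optional stopping at $\min(T,m_i)$ gives
\[
\Prob[T\le m_i\,|\,\F_{m_{i-1}}]\ge c_1K^{-\alpha}
\quad\text{on }\mathcal G_i,
\]
where $c_1>0$ does not depend on $K$ or $i$.

\emph{A failed attempt does not spoil the next one.} Let $i<N$ and
$m=m_i$. By~\eqref{drift} and Azuma's inequality, the sum of
$\eta_n(w_i)$ over $[m_{i-1},m)$ is at least $-CK^2$, except with
conditional probability $e^{-K^2/C}$. As $\Lambda(w_i)\ge h(w_i)$, this
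gives $J_m(w_i)\le CK^2$ on $\mathcal G_i$. Suppose also that $T>m$, so
that $s_iR_m\le K^2$. If $y$ is the point of $D$ nearest to $x_m$, then
\[
m\phi_{w_i}(y)\le ms_i^2+J_m(w_i)+s_iR_m\le CK^2,
\]
\[
J_m(w_{i+1})\le m\phi_{w_{i+1}}(y)+s_{i+1}R_m\le CK^{-4}+K^{-1}\le1.
\]
Thus $\mathcal G_{i+1}$ holds. The two steps together give
\[
\Prob[T>m_N\,|\,\F_{m_0}]\le(1-c_1K^{-\alpha})^N+Ne^{-K^2/C},
\]
which is less than $\epsilon$ for large $K$.

For the last assertion, start from a sequence counted by $\bar N$.
Define $T$ using $\bar R_n$, put $\mathcal G_i=\{T>m_{i-1}\}$, and
replace $J_n(w_i)$ in $M_n$ by $J_n(w_i)-J_{m_{i-1}}(w_i)$. The first
step is unchanged, by~\eqref{dual}. The second step, the only one that
uses the functions $\phi$, is no longer needed.
\end{proof}

\begin{theorem}\label{main}
Let $D$ be nonempty, compact and convex, and let
Assumptions~\ref{A1} and~\ref{A2} hold. Each of the following
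guarantees holds almost surely, from every initial state and against
every strategy of the other side.
\begin{enumerate}
\item[(a)] The scheme gives $\mathcal L\le\bar\sigma<\infty$, and the
adversary has a strategy that gives $\mathcal L\ge\sigma$.
\item[(b)] If $D$ is a polytope, or $D$ is round, or the game has
perfect information, then the scheme gives
\[
\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\,\dist(x_n,D)\le\sigma,
\]
and no smaller constant can be guaranteed. In the first and third cases
$\sigma^2=v^*$.
\item[(c)] For every $D$, the window scheme gives
$\bar{\mathcal L}\le\bar\sigma$, and the adversary has a strategy that
gives $\bar{\mathcal L}\ge\bar\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under the scheme, Proposition~\ref{Qbound} and Lemma~\ref{reserve} give
$\mathcal L^2\le\sup_cc\,\gamma^\circ(c)$. By Lemma~\ref{count} this is
at most $\bar\sigma^2$, and at most $\sigma^2$ if $D$ is round.
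Lemmas~\ref{poly} and~\ref{perfect} cover the other cases of~(b). Under
the window scheme, \eqref{dual} and Lemma~\ref{regret} give
$\bar R_n\le\max_{n_0\le m\le n}Q_m+C\sqrt n$. Hence
$\bar{\mathcal L}\le\bar\sigma$ by Proposition~\ref{Qbound} and
Lemma~\ref{count}.

For the lower bound in~(a) we may assume $\sigma>0$. Concatenate
periods from Lemma~\ref{lower}, with $c'\alpha$ tending to $\sigma^2$
and with $\epsilon=2^{-j}$ in the $j$-th period. By the Borel--Cantelli
lemma all but finitely many periods succeed, so $\mathcal L\ge\sigma$.
The lower bound in~(c) follows in the same way.
\end{proof}

\emph{Blackwell's rule need not be optimal.}\ \ Take one state and
$D=\{0\}\subset\R^2$. The player picks a vertex $a$ of a regular
$2m$-gon on the unit circle, where $m\ge2$. The adversary picks
$b=\pm1$, and the reward is $ba$. Mixing equally between $\pm a$, and
between $b=\pm1$, shows that $v(z)=\min_a\ip za^2/|z|^2$. Thus
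$\sigma=\sin(\pi/(2m))$. The uniform choice of a vertex satisfies
Blackwell's inequality in every direction, yet by the classical law of
the iterated logarithm it gives $\mathcal L=1/\sqrt2$ for every $m$.

\emph{A disc with $0<\sigma<\bar\sigma$.}\ \ Take one state, and let
$D$ be the disc with centre $(0,-2)$ and radius $2$. The adversary
picks $b_1,b_2\in\{\pm1\}$. The player picks $a=\pm1$ and one of the
two rewards
\[
(a+b_1-ab_1,\ -ab_1),\qquad
\big(\tfrac12(a+b_2)+\tfrac14ab_2,\ -\tfrac14ab_2\big).
\]
In direction $(s,1)$ the first game has value $s^2/(1+s)$ for
$s\ge-\frac12$, and the second has value $s^2/(1-s)$ for
$-1\le s\le\frac13$. Also
\[
h(s,1)=2\sqrt{1+s^2}-2>\frac{s^2}{1+|s|}\qquad(s\ne0).
\]
For $s<-1$, and for directions with nonpositive second coordinate, a
uniform $a$ in the second game stays strictly below $h$. So
Assumption~\ref{A2} holds, strictly except in direction $(0,1)$.

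Now $\Lambda$ is the smaller of the risk-sensitive values of the two
games. The squared entries of these games in direction $(s,1)$ are
$1+O(s)$ and $\frac1{16}+O(s)$. For $z=t(s,1)$ with $s\to0$ and
$t\downarrow0$, Lemma~\ref{expand} therefore gives
\[
v(z)=\min\Big\{1-(2+o(1))\frac{s^3}t,\ \
\frac1{16}+(2+o(1))\frac{s^3}t\Big\}+o(1).
\]
Maximizing over $s$ gives $\bar\sigma^2=17/32$. The chain $(0,4^{-i})$
gives $\sigma^2\ge1/16$.

If $c>1/16$, any small $z$ with $v(z)\ge c$ has $s$ comparable to
$|z|^{1/3}$. Let $z'$ come a large fixed number of steps after $z$ in a
chain at level $c$. Their directions $u,u'$ then differ by at least a
constant times $|z|^{1/3}$. Evaluating $\phi_{z'}\le\phi_z$ at the
boundary point with normal $u$ gives $|z'|\,|u-u'|^2\le|z|^2$, so
$|z'|=O(|z|^{4/3})$. Hence $N(c,K)=O(\log K)$ and $\gamma(c)=0$. The
optimal constant is thus $1/4$ for the running average, and
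$\sqrt{17/32}$ over all windows.

\section{Conclusion}\label{conclusion}

Theorem~\ref{main} replaces almost sure convergence to the target by a
law of the iterated logarithm with the best possible constant in the
cases listed there. Some questions are left open.

\emph{Other convex targets.}\ \ For games with simultaneous moves and
targets that are neither polytopes nor round, such as cylinders, we
have not determined the optimal value of $\mathcal L$ when
$\sigma<\bar\sigma$.

\emph{Vanishing constant.}\ \ If $\sigma=0$ in part~(b), the distance
is $o(\sqrt{\log\log n/n})$. This happens, for instance, when
Assumption~\ref{A2} is strict in every direction. Our argument does not
then identify the true order.

\emph{Holding times and larger state spaces.}\ \ Unlike the scheme
of~\cite{kamal}, ours may change its stationary strategy at every step.
It would be useful to know how long a strategy can be held without
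raising the constant. On a countable state space one would need a
version of Proposition~\ref{shapley} that allows unbounded $\psi_z$.

\end{document}
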